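\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sw}{\mathbb{S}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Ho}{\mathrm{H}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Morse theory for mathematical programs with switching constraints at degenerate W-stationary points}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The known cell-attachment theorem for mathematical programs with switching constraints (MPSC) needs the linear independence constraint qualification, strict complementarity, and non-vanishing bi-active multipliers. We remove these three requirements. We assume the Mangasarian--Fromovitz constraint qualification and a second-order condition, which is shown to hold exactly if first and second derivatives force the W-stationary point to be isolated. At the level of such a point, a cone over an explicit semialgebraic set is attached to the lower level set. This descent space is built from the critical cones and the Hessians of the Lagrangian. Morse relations and a mountain pass theorem with multiplicities follow. Under a condition of Kojima's type, the change in homology is the shifted cohomology of a simplicial complex, which records the bi-active multipliers that can vanish simultaneously. Every finite complex occurs. Hence, one W-stationary point may cause no change at all, produce torsion, or join exponentially many components.
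\end{abstract}

\section{Introduction}

A mathematical program with switching constraints has the form
\[
 \mbox{MPSC}:\quad \min\ f(x)\quad\mbox{s.t.}\quad x\in M,
\]
\[
 M=\left\{x\in\R^n \left|
 \begin{array}{l}
 h_i(x)=0,\ i\in I,\quad g_j(x)\ge 0,\ j\in J,\\
 F_{1,m}(x)\cdot F_{2,m}(x)=0,\ m=1,\ldots,k
 \end{array}\right.\right\}.
\]
Here, $I$ and $J$ are finite sets of positive integers, and all functions are of class $C^2$. Stationarity concepts and constraint qualifications for this class are due to Mehlitz \cite{mehlitz}. For $a<b$ we write
\[
 M^a=\{x\in M\mid f(x)\le a\},\qquad M_a^b=\{x\in M\mid a\le f(x)\le b\}.
\]

Morse theory for MPSC was developed by Shikhman \cite{shikhman}, following the approach of \cite{jjt} to nonlinear programming. Its main theorem assumes that $M_a^b$ is compact and that the linear independence constraint qualification (LICQ) holds on it. If there is no W-stationary point in $M_a^b$, then $M^b$ can be deformed onto $M^a$. If there is exactly one, which is nondegenerate and has its value in $(a,b)$, then a single cell is attached. The dimension of the cell is the W-index, i.\,e.\ the quadratic index plus the number of bi-active constraints. Nondegeneracy comprises LICQ (ND1), positive multipliers of the active inequalities (ND2), non-vanishing bi-active multipliers (ND3), and a nonsingular restricted Hessian of the Lagrangian (ND4).

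Our goal is to determine the topological change {\bf without ND1, ND2 and ND3}. We assume the Mangasarian--Fromovitz constraint qualification (MFCQ), so that the multipliers form a polytope, together with a counterpart of ND4. We call such W-stationary points weakly nondegenerate. To each of them we assign its {\bf descent space}. On every branch of the feasible set we take the critical directions along which the Hessian of the Lagrangian is negative for all multipliers of that branch. These sets are then glued over the faces of a cube. The main result, Theorem \ref{thm:main}, says that {\bf $M^b$ is homotopy-equivalent to $M^a$ with the cone over the descent space attached}. At a nondegenerate point the descent space is a sphere up to homotopy, and the theorem of \cite{shikhman} is recovered. Global consequences are drawn in Theorem \ref{thm:pass}.

The descent space can often be computed combinatorially. The sets of bi-active multipliers, at most one from each pair, which can vanish simultaneously form a simplicial complex $K$. Under an additional second-order condition we obtain in Theorem \ref{thm:cells} the formula
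\[
 \Ho_i(M^b,M^a)\cong\widetilde\Ho^{\,w-1-i}(K),
\]
where $w$ is again the quadratic index plus the number of bi-active constraints. Nondegenerate points have $K=\{\emptyset\}$. In general, {\bf every finite simplicial complex occurs}, see Theorem \ref{thm:universal}.

How far can the remaining assumptions be relaxed? Already the deformation theorem fails if MFCQ is required only on the maximal branches, see Example \ref{ex:sharp}. Under MFCQ, weak nondegeneracy holds if and only if the W-stationary point stays isolated for all objective functions with the same first and second derivatives, see Theorem \ref{thm:char}. Thus, we cover every case in which second-order data guarantee that there is a single W-stationary point to be passed locally. This includes all strongly stable points in the sense of Kojima \cite{kojima} which satisfy MFCQ, as well as many unstable ones.

Let us comment on related work. The cell-attachment theorems for complementarity and vanishing constraints \cite{jrs,dss}, and the unified treatment in \cite{sno}, assume LICQ and non-vanishing bi-active multipliers. In \cite{sno}, saddle points with a vanishing bi-active multiplier are singled out and illustrated by examples. In nonlinear programming, MFCQ and strong stability were used for topological purposes in \cite{gjr,jw}. Fu \cite{fu} attaches one cell at each nondegenerate critical point on a set of positive reach. Morse data other than a cell are known for stratified spaces \cite{gm}, piecewise smooth functions \cite{aps}, and sparsity constraints \cite{ls}, in each case at nondegenerate points. The theory for continuous functionals \cite{corvellec} admits degenerate points, but does not compute their contribution from derivatives. To our knowledge, Theorem \ref{thm:main}(b) is new even in absence of switching constraints. Its proof uses three known tools: flows along Mangasarian--Fromovitz directions \cite{gjr}, parabolic arcs from the theory of second-order optimality conditions \cite{bental}, and the comparison of diagrams of spaces \cite{zz}.

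Section 2 collects the auxiliary results. The main theorem is proved in Section 3. In Section 4 we count the attached cells, and in Section 5 we characterize weak nondegeneracy.

We write $Df$ for the row of partial derivatives and $D^2f$ for the Hessian. Further, $B(x,r)$ is the closed Euclidean ball, $\Ball^q$ is the closed unit ball of $\R^q$, and $\Sw=\{y\in\R^2\mid y_1y_2=0\}$. The empty set is the sphere of dimension $-1$. Its reduced homology is $\mathbb Z$ in degree $-1$, and the cone over it is a point.

\section{Notations and auxiliary results}

For $x\in M$ let
\[
 J_0(x)=\{j\in J\mid g_j(x)=0\},\qquad \beta(x)=\{m\mid F_{1,m}(x)=F_{2,m}(x)=0\}.
\]
By $\EE(x)$ we denote the indexed family consisting of all $h_i$ and of those $F_{i,m}$ which vanish at $x$. We put
\[
 A(x)=\{v\in\R^n\mid DE(x)v=0,\ E\in\EE(x),\quad Dg_j(x)v>0,\ j\in J_0(x)\}.
\]

\begin{definition}[MFCQ, cf.\ \cite{mehlitz}]
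MFCQ holds at $x\in M$ if the vectors $DE(x)$, $E\in\EE(x)$, are linearly independent and $A(x)\ne\emptyset$.
\end{definition}

LICQ is the stronger condition that these vectors together with $Dg_j(x)$, $j\in J_0(x)$, are linearly independent. For $\nu=(\lambda,\mu,\sigma)$ the Lagrange function is
\[
 L(x,\nu)=f(x)-\sum_{i\in I}\lambda_ih_i(x)-\sum_{j\in J}\mu_jg_j(x)-\sum_{i,m}\sigma_{i,m}F_{i,m}(x).
\]

\begin{definition}[W-stationary point, cf.\ \cite{mehlitz}]
A point $x\in M$ is W-stationary if there is a multiplier $\nu$ with
\[
 D_xL(x,\nu)=0,\quad \mu_j\ge0,\quad \mu_jg_j(x)=0,\quad \sigma_{i,m}F_{i,m}(x)=0\quad\mbox{for all } j,i,m.
\]
\end{definition}

We use this notion also for other objective functions on $M$. Let MFCQ hold at $x$, and let $\varphi_1,\ldots,\varphi_p$ be $C^1$-functions. Gordan's theorem \cite[Section 7.8]{schrijver} gives the following alternative:
\begin{itemize}
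\item[(G)] Either some $v\in A(x)$ satisfies $D\varphi_l(x)v<0$ for all $l$, or $x$ is W-stationary for a convex combination of the $\varphi_l$, but not both.
\end{itemize}

\begin{lemma}[Feasible flows]\label{lem:flow}
Let $O\subset\R^n$ be open and let MFCQ hold on $M\cap O$. Let $Z_1,\ldots,Z_p\subset M\cap O$ be closed in $O$, and let $\varphi_l$ be of class $C^1$ near $Z_l$. Suppose that for each $x\in M\cap O$ there is a vector $v$ with
\begin{equation}\label{eq:field}
 v\in A(x),\qquad D\varphi_l(x)v<0\ \mbox{ for all $l$ with } x\in Z_l.
\end{equation}
Then, some $C^1$-vector field on $O$ satisfies (\ref{eq:field}) at all $x\in M\cap O$. Its forward trajectories starting in $M$ stay in $M$, and every $F_{i,m}$ which vanishes at the starting point vanishes along the trajectory.
\end{lemma}

\begin{proof}
Fix $x_0\in M\cap O$ and a corresponding vector $v_0$. For $x$ near $x_0$, project $v_0$ orthogonally onto the common kernel of $DE(x)$, $E\in\EE(x_0)$. This defines a local $C^1$-field. At feasible $x$ near $x_0$ we have $\EE(x)\subset\EE(x_0)$ and $J_0(x)\subset J_0(x_0)$, and $x\in Z_l$ implies $x_0\in Z_l$. Hence, (\ref{eq:field}) holds there by continuity. Moreover, at every $x$ near $x_0$, feasible or not, the field is annihilated by the derivatives of all those $h_i$, $F_{i,m}$ which vanish at $x$. On $O\setminus M$ we take the zero field. All these properties survive convex combinations, so a partition of unity yields a field on $O$ which has them.

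Near any $x_1\in M\cap O$ this field is tangent to the manifold $\{E=0,\ E\in\EE(x_1)\}$, and it strictly increases $g_j$, $j\in J_0(x_1)$. Thus, the trajectory from $x_1$ stays in this manifold and in $M$ for a short time. Since $M$ and the zero sets are closed, the last assertion follows.
\end{proof}

The local construction also shows that MFCQ persists at nearby feasible points. By (G), so does the failure of W-stationarity under MFCQ.

Now, we fix a W-stationary point $\bar x$ satisfying MFCQ and write $J_0=J_0(\bar x)$, $\beta=\beta(\bar x)$. Its multipliers form a nonempty compact polytope $\Lambda$. We put $H(\nu)=D^2_{xx}L(\bar x,\nu)$.

A \emph{branch} is a set $S\subset\{1,2\}\times\beta$ which contains at most one of $(1,m)$, $(2,m)$ for each $m$. It lists the bi-active functions that are allowed to be nonzero. The empty set is a branch, too. For each branch we define
\[
\begin{array}{rcl}
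 V_S&=&\{d\mid DE(\bar x)d=0\ \mbox{for all } E\in\EE(\bar x) \mbox{ except } F_{i,m},\ (i,m)\in S\},\\[2pt]
 C_S&=&\{d\in V_S\mid Df(\bar x)d\le0,\ Dg_j(\bar x)d\ge0,\ j\in J_0\},\\[2pt]
 \Lambda_S&=&\{\nu\in\Lambda\mid \sigma_{i,m}=0\ \mbox{for all } (i,m)\in S\},\\[2pt]
 \theta_S(d)&=&\max\{d^TH(\nu)d\mid \nu\in\Lambda_S\},
\end{array}
\]
where $\max\emptyset=-\infty$. If $S$ grows, then $V_S$ and $C_S$ grow, whereas $\Lambda_S$ and $\theta_S$ decrease. In particular,
\[
 K=\{S\mid \Lambda_S\ne\emptyset\}
\]
is a simplicial complex. We call it the \emph{multiplier complex} of $\bar x$.

By \emph{standard coordinates} we mean local $C^2$-coordinates with $\bar x=0$ which include the functions from $\EE(\bar x)$. A change of coordinates does not affect $\Lambda$. It transforms $V_S$, $C_S$ and the forms $H(\nu)$ by its Jacobian at $\bar x$, since $D_xL(\bar x,\nu)=0$. In standard coordinates we normalize $f(0)=0$, and we have near the origin
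\[
 M=\Big\{x\in\bigcup_SV_S\ \Big|\ g_j(x)\ge0,\ j\in J_0\Big\},\qquad
 H(\nu)=D^2f(0)-\sum_{j\in J_0}\mu_jD^2g_j(0).
\]
The multipliers in $\Lambda_S$ correspond to the vectors $(\mu_j)_{j\in J_0}\ge0$ with $Df(0)=\sum\mu_jDg_j(0)$ on $V_S$. For feasible $x$ near $0$, the common kernel of $DE(x)$, $E\in\EE(x)$, is the smallest space $V_S$ containing $x$. By MFCQ, we may fix a vector
\begin{equation}\label{eq:xi}
 \xi\in V_\emptyset\quad\mbox{with}\quad Dg_j(x)\xi\ge1\ \mbox{ for all $j\in J_0$ and all $x$ near } 0.
\end{equation}

\begin{lemma}[Local structure]\label{lem:structure}
A neighborhood of $\bar x$ in $M$ is homeomorphic to an open subset of $\Sw^{\beta}\times W$, where $W$ is a Euclidean space or a closed half-space. The $m$-th $\Sw$-component of the homeomorphism is $(F_{1,m},F_{2,m})$.
\end{lemma}

\begin{proof}
For $J_0=\emptyset$ use standard coordinates. Otherwise, choose them so that $\xi$ is the last unit vector, and write $x=(x',x_n)$. By the implicit function theorem, $g_j(x)\ge0$ reads locally as $x_n\ge\gamma_j(x')$ with continuous $\gamma_j$. Replace $x_n$ by $x_n-\max_{j\in J_0}\gamma_j(x')$.
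\end{proof}

Next, we consider parabolic arcs $sd+s^2z$ in standard coordinates, cf.\ \cite{bental}. We put $g_0=-f$ and
\[
 q_j(d,z)=Dg_j(0)(d+z)+\tfrac12d^TD^2g_j(0)d,\qquad j\in J_0\cup\{0\}.
\]

\begin{lemma}[Parabolic arcs]\label{lem:arcs}
Let $S$ be a branch.
\begin{itemize}
\item[(a)] Let $d\in C_S$ and $\eps\ge0$. There is $z\in V_S$ with $q_0(d,z)>-\eps$ and $q_j(d,z)>0$, $j\in J_0$, if and only if $\theta_S(d)<2\eps$.
\item[(b)] There are $c_0>0$ and a nondecreasing function $\omega$ with $\omega(0+)=0$ such that
\begin{equation}\label{eq:taylor}
 \frac{g_j(x_s)}{s^2}\ge q_j(d,z)-c_0s\|z\|(\|d\|+\|z\|)-\omega(\|x_s\|)(\|d\|+\|z\|)^2
\end{equation}
whenever $j\in J_0\cup\{0\}$, $d\in C_S$, $z\in V_S$, $0<s\le1$, and $x_s=sd+s^2z$ is near $0$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Carver's theorem \cite[Section 7.8]{schrijver} says that a finite system $a_jy+b_j>0$ is solvable if and only if $\sum\mu_jb_j>0$ for all nonzero $\mu\ge0$ with $\sum\mu_ja_j=0$. We apply it to $y=d+z\in V_S$. By (\ref{eq:xi}), such a vector $\mu$ has $\mu_0>0$. After scaling to $\mu_0=1$, these vectors correspond to the multipliers $\nu\in\Lambda_S$, and $\sum\mu_jb_j=\eps-\frac12d^TH(\nu)d$.

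(b) Expand $g_j$ to second order at $0$ and use $sDg_j(0)d\ge s^2Dg_j(0)d$.
\end{proof}

We finally recall some topology. A \emph{weak equivalence} is a map which induces bijections on path components and on all homotopy groups. By Whitehead's theorem, two spaces of CW homotopy type which are joined by a chain of weak equivalences are homotopy-equivalent.
\begin{itemize}
\item[(T1)] Let $Y\subset Z$ be invariant under a continuous semiflow on $Z$, which moves each compact subset of $Z$ into $Y$ in finite time. Then, the inclusion is a weak equivalence. Indeed, every map $(\Ball^l,\partial\Ball^l)\to(Z,Y)$ is deformed into $Y$ through maps of pairs.
\item[(T2)] Let $\phi:Y\to Z$ be continuous and let an open cover of $Z$ be given. If $\phi^{-1}(N)\to N$ is a weak equivalence for every finite intersection $N$ of its members, then so is $\phi$, see \cite[Corollary 4K.2]{hatcher}.
\item[(T3)] The union of two open subsets $Y,Z$ of a metric space, or of two subcomplexes, is homotopy-equivalent to the double mapping cylinder of $Y\leftarrow Y\cap Z\to Z$. The homotopy type of a double mapping cylinder is preserved if its three spaces are replaced by homotopy-equivalent ones, and the maps accordingly, see \cite[Chapter 0 and Section 4.G]{hatcher}.
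\item[(T4)] Compact semialgebraic sets can be triangulated compatibly with finitely many semialgebraic subsets. A continuous semialgebraic function is topologically trivial over $(-\eps,0)$ for small $\eps>0$. Every semialgebraic set has the homotopy type of a finite complex. See \cite[Chapters 8 and 9]{dries}.
\end{itemize}

The branches correspond to the faces of the cube $Q=[-1,1]^\beta$. Namely, for $t\in Q$ we put
\[
 S(t)=\{(1,m)\mid t_m=-1\}\cup\{(2,m)\mid t_m=1\}.
\]
Given subsets $Y_S$ of a topological space which increase with $S$, we define
\[
 \widehat Y=\{(t,y)\mid t\in Q,\ y\in Y_{S(t)}\}.
\]
The following is a version of the homotopy lemma for diagrams, cf.\ \cite{zz}.

\begin{lemma}[Gluing of branches]\label{lem:glue}
Let $(Y_S)$ and $(Z_S)$ be increasing families. Let $\phi:\bigcup Y_S\to\bigcup Z_S$ be continuous and restrict to weak equivalences $Y_S\to Z_S$. Then, $(t,y)\mapsto(t,\phi(y))$ is a weak equivalence $\widehat Y\to\widehat Z$.
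\end{lemma}

\begin{proof}
We use induction on $|\beta|$, the case $\beta=\emptyset$ being trivial. Fix $m\in\beta$. In both spaces, the open subsets $\{t_m<1\}$, $\{t_m>-1\}$ and their intersection deform onto the slices $t_m=-1$, $t_m=1$ and $t_m=0$, respectively. For that, move $t_m$ linearly, which never decreases $S(t)$. On the slices the map is a weak equivalence by induction. Now, apply (T2).
\end{proof}

\section{Morse theory}

A planar example shows that one cell cannot describe a degenerate point.

\begin{example}\label{ex:cross}
Let $M=\Sw$ and consider the objective functions
\[
 x_1+x_2^2,\qquad x_1+x_2,\qquad x_1-x_2^2,\qquad -x_1^2-x_2^2.
\]
In each case the origin is the only W-stationary point, and $M^b$ is contractible for $b>0$. For $a<0$ the set $M^a$ consists of one, two, three, and four rays, respectively. Only the second function satisfies ND3.
\end{example}

\begin{definition}[Weak nondegeneracy]\label{def:wnd}
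A W-stationary point $\bar x$ is called weakly nondegenerate if:
\begin{itemize}
\item[] WND1: MFCQ holds at $\bar x$,
\item[] WND2: there are no $S\in K$, $\nu\in\Lambda_S$ and $d\in C_S\setminus\{0\}$ with
\begin{equation}\label{eq:wnd}
 \theta_S(d)\le0\qquad\mbox{and}\qquad e^TH(\nu)d\ge0\ \mbox{ for all } e\in C_S.
\end{equation}
\end{itemize}
\end{definition}

Taking $e=d$ shows that (\ref{eq:wnd}) implies $\theta_S(d)=d^TH(\nu)d=0$. Under ND1--ND3 the multiplier is unique, $K=\{\emptyset\}$, and $C_\emptyset$ equals
\[
 T_0=\{d\in V_\emptyset\mid Dg_j(\bar x)d=0,\ j\in J_0\}.
\]
In this case WND2 says that $H(\nu)$ is nonsingular on $T_0$, which is ND4.

\begin{definition}[Descent space]\label{def:descent}
For each branch put $\DD_S=\{d\in C_S\mid\theta_S(d)<0\}$. The descent space of $\bar x$ is $\LL(\bar x)=\widehat\DD$, that is,
\[
 \LL(\bar x)=\left\{(t,d)\in Q\times\R^n\ \left|\ d\in C_{S(t)},\ \ d^TH(\nu)d<0\ \mbox{for all }\nu\in\Lambda_{S(t)}\right.\right\}.
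\]
\end{definition}

For $S\notin K$ the set $\DD_S$ is the whole convex cone $C_S$, including the origin. The descent space is semialgebraic and depends only on first and second derivatives at $\bar x$. In Example \ref{ex:cross} it has one, two, three, and four contractible components, respectively.

In the next three statements we work in standard coordinates.

\begin{lemma}[Limits of W-stationary points]\label{lem:limit}
Let $\bar x=0$ be W-stationary and satisfy MFCQ. Let $x^l\to0$ be nonzero feasible points, $\eps_l=\|x^l\|$, and $x^l/\eps_l\to d$. Suppose that $x^l$ is W-stationary for $f(x)+\eps_l\langle p^l,x\rangle$, where $p^l\to p$. Then, there are $S\in K$ and $\nu\in\Lambda_S$ such that $d\in C_S$,
\[
 \langle H(\nu)d+p,e\rangle\ge0\quad\mbox{for all } e\in C_S,
\]
and, along a subsequence, $\lim 2f(x^l)/\eps_l^2=\theta_S(d)=-\langle p,d\rangle$.
\end{lemma}

\begin{proof}
Along a subsequence, the smallest space $V_S$ containing $x^l$ is fixed. There are $\mu^l_j\ge0$ with $\mu_j^lg_j(x^l)=0$ and
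\begin{equation}\label{eq:stat}
 Df(x^l)+\eps_l(p^l)^T=\sum_{j\in J_0}\mu_j^lDg_j(x^l)\quad\mbox{on } V_S.
\end{equation}
Evaluation at $\xi$ shows that $\mu^l$ is bounded. We may assume $\mu^l\to\mu$. The limit defines a multiplier $\nu\in\Lambda_S$, and we write $H=H(\nu)$. Put $\ell_l=Df(0)-\sum\mu_j^lDg_j(0)$. Expansion of (\ref{eq:stat}) gives
\begin{equation}\label{eq:ell}
 \ell_l=-\eps_l(Hd+p)^T+o(\eps_l)\quad\mbox{on } V_S.
\end{equation}
Since $\ell_l\le0$ on $C_S$, the asserted inequality follows.

For every $\nu'\in\Lambda_S$ feasibility of $x^l$ yields
\[
 f(x^l)\ge f(x^l)-\sum\mu_j'g_j(x^l)=\tfrac12\eps_l^2\,d^TH(\nu')d+o(\eps_l^2).
\]
For $\nu'=\nu$ and large $l$ equality holds, because $\mu_j>0$ implies $g_j(x^l)=0$. Hence, $2f(x^l)/\eps_l^2\to d^THd=\theta_S(d)$. In particular, $Df(0)d=0$, and feasibility gives $d\in C_S$. On the other hand,
\[
 f(x^l)=f(x^l)-\sum\mu_j^lg_j(x^l)=\ell_lx^l+\tfrac12\eps_l^2\,d^THd+o(\eps_l^2).
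\]
Thus, $\ell_lx^l=o(\eps_l^2)$, and (\ref{eq:ell}) provides $\langle Hd+p,d\rangle=0$.
\end{proof}

With $p^l=0$ we see that weakly nondegenerate W-stationary points are isolated.

\begin{lemma}[Inward directions]\label{lem:inward}
Let $\bar x=0$ be weakly nondegenerate. Then, there are $r,\eta_0>0$ such that at each $x\in M$ with $0<\|x\|\le r$ some $v\in A(x)$ satisfies
\[
 \langle x,v\rangle<0,\qquad\mbox{and also}\quad Df(x)v<0\ \mbox{ if } f(x)\ge-\eta_0\|x\|^2.
\]
\end{lemma}

\begin{proof}
If $j\in J_0$ and $g_j(x)=0$, then $Dg_j(x)x=O(\|x\|^2)$, since $g_j(0)=0$. Put $u(x)=-x+\kappa\|x\|^2\xi$ with a large constant $\kappa$. For small feasible $x\ne0$ we obtain
\begin{equation}\label{eq:u}
 u(x)\in A(x),\quad \langle x,u(x)\rangle\le-\tfrac12\|x\|^2,\quad Df(x)u(x)=-f(x)+O(\|x\|^2).
\end{equation}
Suppose that the assertion fails. Then, by (G), there are nonzero feasible points $x^l\to0$ with $f(x^l)\ge-\|x^l\|^2/l$, which are W-stationary for convex combinations of $f$ and $\frac12\|x\|^2$. By (\ref{eq:u}), the weight of $f$ is positive. Thus, $x^l$ is W-stationary for $f+\frac12\rho_l\|x\|^2$ with some $\rho_l\ge0$. Moreover,
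\[
 0\le Df(x^l)u(x^l)+\rho_l\langle x^l,u(x^l)\rangle\le O(\|x^l\|^2)-\tfrac12\rho_l\|x^l\|^2,
\]
so that $\rho_l$ is bounded. We may assume $\rho_l\to\rho\ge0$ and $x^l/\|x^l\|\to d$. Lemma \ref{lem:limit} applies with $p^l=\rho_lx^l/\|x^l\|$ and $p=\rho d$. It gives
\[
 -\rho=\theta_S(d)=\lim 2f(x^l)/\|x^l\|^2\ge0.
\]
Hence, $\rho=0$, and $S,\nu,d$ satisfy (\ref{eq:wnd}). This contradicts WND2.
\end{proof}

The following result takes over the role of the Morse lemma.

\begin{theorem}[Local model]\label{thm:local}
Let $\bar x=0$ be weakly nondegenerate. For all small $r>0$ the set $U=\{x\in M\mid\|x\|<r\}$ is contractible, and $X=\{x\in U\mid f(x)<0\}$ is homotopy-equivalent to $\LL(\bar x)$.
\end{theorem}

\begin{proof}
Take $r$ so small that Lemmas \ref{lem:structure}, \ref{lem:arcs}(b) and \ref{lem:inward} apply on $B(0,r)$. For each branch put $X_S=X\cap V_S$ and
\[
\begin{array}{rcl}
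 \Pi_S&=&\{(d,z)\in C_S\times V_S\mid q_j(d,z)>0,\ j\in J_0\cup\{0\}\},\\[2pt]
 \Gamma_S&=&\{(d,z)\in\Pi_S\mid sd+s^2z\in X_S\ \mbox{for all } 0<s\le1\}.
\end{array}
\]
In Steps 1--4 we fix $S$ and show that both maps
\begin{equation}\label{eq:maps}
 \Gamma_S\to\DD_S,\ (d,z)\mapsto d,\qquad\quad \iota:\Gamma_S\to X_S,\ (d,z)\mapsto d+z,
\end{equation}
are weak equivalences.

{\bf Step 1: inward flow.}
Apply Lemma \ref{lem:flow} on $O=\{0<\|x\|<r\}$ to the function $\|x\|^2$ on $M\cap O$ and to the function $f$ on $\{x\in M\cap O\mid f(x)\ge-\eta_0\|x\|^2\}$. Its assumption holds by Lemma \ref{lem:inward}. Near $M\cap O$ we rescale the resulting field so that $\langle x,v(x)\rangle=-\|x\|^2$. We obtain a semiflow $\Psi_\tau$, $\tau\ge0$, on $U\setminus\{0\}$ with $\|\Psi_\tau(x)\|=e^{-\tau}\|x\|$, which preserves $V_S$. It extends continuously by the value $0$ to $x=0$ and to $\tau=\infty$. Hence, $U$ is contractible.

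Along the flow, $R=f/\|x\|^2$ satisfies
\[
 \dot R=\dot f/\|x\|^2+2R<2R\qquad\mbox{wherever } R\ge-\eta_0.
\]
Therefore, $X_S$ is invariant, and so is
\[
 Y(\eta,\delta)=\{x\in X_S\mid \|x\|<\delta,\ f(x)<-\eta\|x\|^2\},\qquad 0<\eta<\eta_0,\ \ 0<\delta\le r.
\]
As long as $R\ge-\eta_0$, we have $R(\Psi_\tau(x))\le e^{2\tau}R(x)$. Thus, each compact subset of $X_S$ is moved into $Y(\eta,\delta)$. By (T1), the inclusion $Y(\eta,\delta)\subset X_S$ is a weak equivalence.

{\bf Step 2: the first map in (\ref{eq:maps}).}
By Lemma \ref{lem:arcs}(a) with $\eps=0$, the projection $(d,z)\mapsto d$ maps $\Pi_S$ onto $\DD_S$. Its fibers are convex, and $\Pi_S$ is open in $C_S\times V_S$. A partition of unity gives a continuous section, onto which $\Pi_S$ deforms linearly along the fibers. So, the projection is a homotopy equivalence.

Let $(d,z)$ range over a compact subset of $\Pi_S$. By (\ref{eq:taylor}), there is $c_1>0$ with $g_j(sd+s^2z)\ge c_1s^2$ for all $j\in J_0\cup\{0\}$ and all small $s$. Since $\|sd+s^2z\|=O(s)$, there is $\eta\in(0,\eta_0)$ such that for every $\delta$, uniformly on the compact subset,
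\begin{equation}\label{eq:enter}
 sd+s^2z\in Y(\eta,\delta)\quad\mbox{for all sufficiently small } s>0.
\end{equation}
For $0<s\le1$ and $d\in C_S$ we have $q_j(sd,s^2z)\ge s^2q_j(d,z)$. Hence, the semiflow $(d,z)\mapsto(e^{-\tau}d,e^{-2\tau}z)$ preserves $\Pi_S$ and $\Gamma_S$. By (\ref{eq:enter}), it moves compact subsets of $\Pi_S$ into $\Gamma_S$. By (T1), the inclusion $\Gamma_S\subset\Pi_S$ is a weak equivalence, and so is $\Gamma_S\to\DD_S$.

{\bf Step 3: from points to arcs.}
Let $P$ be the nearest-point projection onto $C_S$. It is continuous and positively homogeneous. For $x\in X_S$ and $j\in J_0\cup\{0\}$ we have $g_j(x)\ge0$, hence, $Dg_j(0)x\ge-O(\|x\|^2)$. The distance to a polyhedron is bounded by a multiple of the violation of its inequalities \cite{hoffman}. Consequently, $\|x-Px\|=O(\|x\|^2)$.

Given $\eta\in(0,\eta_0)$, choose $\kappa>0$ with $\kappa|Df(0)\xi|\le\eta/2$ and define
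\[
 \psi(x)=\left(Px,\ x-Px+\kappa\|x\|^2\xi\right).
\]
Its first component is $O(\|x\|)$, and its second one is $O(\|x\|^2)$. For $x\in Y(\eta,\delta)$ and $j\in J_0\cup\{0\}$, Taylor's formula gives
\[
 q_j(\psi(x))=g_j(x)+\kappa\|x\|^2Dg_j(0)\xi+o(\|x\|^2)\ge\left(\min\{\kappa,\eta/2\}-o(1)\right)\|x\|^2.
\]
At $(d,z)=\psi(x)$ both error terms in (\ref{eq:taylor}) are $o(\|x\|^2)$, uniformly in $0<s\le1$. Thus, for small $\delta=\delta(\eta)$ we get a continuous map $\psi:Y(\eta,\delta)\to\Gamma_S$.

We have $\iota\psi(x)=x+\kappa\|x\|^2\xi$. For small $\delta$ the segment from $x$ to this point lies in $X_S$. Indeed, $g_j$, $j\in J_0$, increases along it, and $f\le(-\eta/2+o(1))\|x\|^2$ on it. Hence, $\iota\psi$ is homotopic to the inclusion $Y(\eta,\delta)\subset X_S$. By Step 1, $\iota\psi$ is a weak equivalence.

{\bf Step 4: the second map in (\ref{eq:maps}).}
Let $u=(d,z)$ be a continuous map from a sphere of dimension at least zero to $\Gamma_S$, such that $\iota u$ is null-homotopic. We claim that $u$ is null-homotopic. Choose $\eta$ for the image of $u$ as in (\ref{eq:enter}), and then $\delta$ and $\psi$ as in Step 3. By definition of $\Gamma_S$, the maps $x_s=sd+s^2z$, $0<s\le1$, are homotopic in $X_S$ to $x_1=\iota u$. For small $s$ the map $x_s$ takes values in $Y(\eta,\delta)$, and it is null-homotopic there by Step 1. Composition with $\psi$ and with $\Gamma_S\to\DD_S$ shows that
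\[
 Px_s=s\,P(d+sz)
\]
is null-homotopic in $\DD_S$. The set $\DD_S$ is invariant under positive scaling, so the same holds for $P(d+sz)$. Moreover, $\DD_S$ is open in $C_S$. Hence, for small $s$, the maps $P(d+s'z)$, $0\le s'\le s$, take values in $\DD_S$. Thus, $d$ is null-homotopic in $\DD_S$, and the claim follows from Step 2.

By the claim, $\iota$ is injective on path components and on all homotopy groups. Since $\iota\psi$ is a weak equivalence, $\iota$ is bijective on path components, the image of $\psi$ meets each path component of $\Gamma_S$, and $\iota$ is surjective on the homotopy groups based there. So, $\iota$ is a weak equivalence.

{\bf Step 5: gluing.}
The families $X_S$, $\Gamma_S$, $\DD_S$ are increasing, and the formulas in (\ref{eq:maps}) do not depend on $S$. Lemma \ref{lem:glue} provides weak equivalences
\[
 \widehat X\longleftarrow\widehat\Gamma\longrightarrow\widehat\DD=\LL(\bar x).
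\]
It remains to consider the projection $\widehat X\to X$. By Lemma \ref{lem:structure}, we regard $X$ as an open subset of $\Sw^\beta\times W$. Cover it by sets $\prod_mN_m\times N'\subset X$, where $N_m\subset\Sw$ is open and connected, and $N'\subset W$ is open and convex. Since $\Sw$ is a tree, these sets are contractible, and their nonempty finite intersections have the same form. The preimage of such a set in $\widehat X$ is the product of $N'$ and of the sets
\[
 \{(t_m,y)\in[-1,1]\times N_m\mid y_1\ne0\Rightarrow t_m=-1,\ \ y_2\ne0\Rightarrow t_m=1\}.
\]
Each of them is an interval, or consists of two intervals joined by a segment. So, the preimage is contractible, and $\widehat X\to X$ is a weak equivalence by (T2). Finally, $X$ has CW homotopy type as an open subset of a polyhedron, and $\LL(\bar x)$ has CW homotopy type by (T4).
\end{proof}

In particular, a weakly nondegenerate point is a local minimizer if and only if its descent space is empty. We turn to the main result.

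\begin{theorem}\label{thm:main}
Let $M_a^b$ be compact and let MFCQ hold at all its points.
\begin{itemize}
\item[(a)] {\bf (Deformation)} If no point of $M_a^b$ is W-stationary, then $M^a$ is a strong deformation retract of $M^b$.
\item[(b)] {\bf (Cone-attachment)} Let $\bar x^1,\ldots,\bar x^p$ be all W-stationary points in $M_a^b$. Suppose that they are weakly nondegenerate and have the same value $c\in(a,b)$. Then, $M^b$ is homotopy-equivalent to $M^a$ with the cones over $\LL(\bar x^1),\ldots,\LL(\bar x^p)$ attached along their bases. Moreover,
\begin{equation}\label{eq:homology}
 \Ho_i(M^b,M^a)\cong\bigoplus_{l=1}^p\widetilde\Ho_{i-1}\left(\LL(\bar x^l)\right)\quad\mbox{for all } i\ge0.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
Choose an open neighborhood $O$ of $M_a^b$ such that MFCQ holds on $M\cap O$.

(a) By (G), Lemma \ref{lem:flow} applies to $f$ on $M_a^b$. By compactness, $f$ decreases on $M_a^b$ at a uniform rate along the resulting field. Hence, the trajectory from $x\in M_a^b$ stays in $M_a^b$ until it reaches the level $a$ at a finite time. This time is continuous in $x$ by the implicit function theorem. Moving each $x\in M_a^b$ up to that time, and fixing $M^a$, is a strong deformation retraction.

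(b) Let $U_l$ and $X_l$ be the sets from Theorem \ref{thm:local} for $\bar x^l$, and let $\|\cdot\|_l$ be the norm in the corresponding standard coordinates. Take $r$ so small that Lemma \ref{lem:inward} applies, and that the closed coordinate balls are disjoint and lie in $\{a<f<b\}$. Put
\[
 M^{<c}=\{x\in M\mid f(x)<c\},\qquad U=U_1\cup\ldots\cup U_p,\qquad N=M^{<c}\cup U.
\]
We apply Lemma \ref{lem:flow} on $O'=O\setminus\{\bar x^1,\ldots,\bar x^p\}$ to $f$ on $M_a^b\cap O'$, and to $\|x\|_l^2$ on
\[
 Z_l=\{x\in M\mid\|x\|_l=r,\ f(x)\ge c\},\qquad l=1,\ldots,p.
\]
Its assumption holds by (G) and Lemma \ref{lem:inward}. Let $v$ be the resulting field. The trajectory from $x\in M^{<c}\cap M_a^b$ stays in the compact set $\{y\in M\mid a\le f(y)\le f(x)\}\subset O'$ until it reaches the level $a$. As in (a), $M^a$ is a strong deformation retract of $M^{<c}$.

Next, take a smooth function $\chi\ge0$ with compact support in $O'\cap\{f>a\}$, which equals one on the compact set $M^b\setminus N$. The flow of $\chi v$ is complete and maps $M^b$ into itself in forward time, without increasing $f$. It also preserves $N$. Otherwise, consider the first point at which a trajectory leaves $N$. There we have $f\ge c$, so that the trajectory was in $U$ before. Hence, this point lies in some $Z_l$ and is reached from $U_l$. This is impossible, since $\|x\|_l$ strictly decreases there. On $M^b\setminus N$ the function $f$ decreases at a uniform rate. So, all of $M^b$ is moved into $N$ in finite time, and the inclusion $N\subset M^b$ is a homotopy equivalence.

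The sets $M^{<c}$ and $U$ are open in $N$, and their intersection is $X_1\cup\ldots\cup X_p$. By (T3), $N$ is homotopy-equivalent to the corresponding double mapping cylinder. In it we replace $M^{<c}$ by $M^a$. By Theorem \ref{thm:local}, we may also replace each $U_l$ by a point and each $X_l$ by $\LL(\bar x^l)$. The result is $M^a$ with the cones attached. Finally, excision gives
\[
 \Ho_i(M^b,M^a)\cong \Ho_i(N,M^{<c})\cong\bigoplus_l \Ho_i(U_l,X_l)\cong\bigoplus_l\widetilde\Ho_{i-1}(X_l),
\]
which is (\ref{eq:homology}).
\end{proof}

\begin{example}[Role of the assumptions]\label{ex:sharp}
Consider
\[
 \min\ x_1\quad\mbox{s.t.}\quad x_2\cdot(x_2-x_1^2)=0.
\]
Each of the two curves satisfies LICQ on its own, but MFCQ fails at the origin. There is no W-stationary point, and $M_{-1}^1$ is compact. Nevertheless, $M^{-1}$ has two components, whereas $M^1$ is connected. Condition WND2 cannot be dropped either: the functions $x^4$ and $-x^4$ on $\R$ have the same descent space, but lead to different attachments.
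\end{example}

Globally, Theorem \ref{thm:main} has the following meaning.

\begin{theorem}[Morse relations and mountain pass]\label{thm:pass}
Let $M$ be nonempty and compact, let MFCQ hold on $M$, and let all W-stationary points be weakly nondegenerate. Then, their number is finite. For homology over any field there is a polynomial $R$ with nonnegative coefficients such that
\[
 \sum_{\bar x}\sum_{i\ge0}\dim\widetilde\Ho_{i-1}(\LL(\bar x))\,\tau^i=\sum_{i\ge0}\dim \Ho_i(M)\,\tau^i+(1+\tau)R(\tau).
\]
If $M$ is connected and has $n_0$ local minimizers, then
\begin{equation}\label{eq:pass}
 \sum_{\bar x}\left(n(\bar x)-1\right)\ge n_0-1.
\end{equation}
The latter sum runs over the W-stationary points which are not local minimizers, and $n(\bar x)$ is the number of components of $\LL(\bar x)$.
\end{theorem}

\begin{proof}
The W-stationary set is closed and discrete, hence, finite. Choose levels below, between and above the W-stationary values. The exact sequences of the resulting filtration of $M$, together with (\ref{eq:homology}), give the first formula. Local minimizers are W-stationary by (G) and Lemma \ref{lem:flow}. Each of them has an empty descent space and creates one path component. Any other cone creates none and reduces the number of path components by at most $n(\bar x)-1$. In the end one path component remains, since $M$ is connected and locally path-connected.
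\end{proof}

\section{Counting the attached cells}

We now evaluate the descent space. Given $S\in K$ and a linear subspace $T_S\subset C_S$, consider the following second-order condition:
\begin{itemize}
\item[(SO)] $d^TH(\nu)d>0$ for all $\nu\in\Lambda_S$ and $d\in C_S\setminus\{0\}$ with $H(\nu)d\perp T_S$.
\end{itemize}
It says that $H(\nu)$ is nonsingular on $T_S$, and that its Schur complement is positive on the remaining critical directions. Since $\Lambda_S$ is convex, the number $QI_S$ of negative eigenvalues of $H(\nu)$ on $T_S$ does not depend on $\nu\in\Lambda_S$. If (SO) holds for all $S\in K$, then so does WND2. Indeed, (\ref{eq:wnd}) implies $H(\nu)d\perp T_S$ and $d^TH(\nu)d=0$.

The next lemma is a homotopy version, for cones, of the constant index case in the theory of quadratic inequalities \cite{al}.

\begin{lemma}[Descent directions on a branch]\label{lem:sphere}
Let (SO) hold for $S$ and $T=T_S$. Fix $\nu_0\in\Lambda_S$, put $H_0=H(\nu_0)$, and let $T^-\subset T$ be a maximal subspace on which $H_0$ is negative definite. Then, both inclusions
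\[
 \DD_S\ \subset\ \DD_S^0=\{d\in C_S\mid d^TH_0d<0\}\ \supset\ T^-\setminus\{0\}
\]
are weak equivalences. In particular, $\DD_S$ is homotopy-equivalent to the sphere of dimension $QI_S-1$.
\end{lemma}

\begin{proof}
Split $T=T^-\oplus T^+$ orthogonally with respect to $H_0$. Every $d\in C_S$ decomposes linearly as $d=d^-+d^++d'$ with $d^\pm\in T^\pm$ and $H_0d'\perp T$. Here, $d'\in C_S$, since $C_S+T=C_S$. The form $H_0$ is nonnegative at $d^+$ and, by (SO), at $d'$. Shrinking $d^++d'$ to zero deforms $\DD_S^0$ onto $T^-\setminus\{0\}$.

For the first inclusion put $\HH=\{H(\nu)\mid\nu\in\Lambda_S\}$. Let $d\in C_S$ be a unit vector. The set $\{Hd\mid H\in\HH,\ d^THd\le0\}$ is compact and convex. By (SO), its orthogonal projection onto $T$ avoids the origin. Hence, some $v\in T$ satisfies
\begin{equation}\label{eq:sep}
 v^THd<0\quad\mbox{for all } H\in\HH \mbox{ with } d^THd\le0.
\end{equation}
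By compactness of $\HH$, the same $v$ works for all nearby $d$. A partition of unity on the unit sphere and homogeneous extension of degree one yield a smooth field $v:\R^n\setminus\{0\}\to T$, which satisfies (\ref{eq:sep}) on $C_S\setminus\{0\}$. Its flow is complete and preserves $C_S\setminus\{0\}$.

Put $R_H(d)=d^THd/\|d\|^2$. On $C_S\setminus\{0\}$ we have $\dot R_H<0$ wherever $R_H=0$. By compactness and homogeneity, there is $\eps>0$ such that $\dot R_H\le-\eps$ whenever $H\in\HH$ and $|R_H|\le\eps$. Therefore, $\DD_S$ and $\DD_S^0$ are invariant. Moreover, if $R_H\le\eps$ at time $\tau$, then $R_H\le-\eps$ from time $\tau+2$ on. From then on, $R_{H'}\le\eps$ for all $H'\in\HH$ with $\|H'-H\|\le2\eps$. Every matrix of the compact convex set $\HH$ is reached from $H_0$ by a bounded number of such steps. Thus, $\DD_S^0$ is moved into $\DD_S$ in finite time, and (T1) applies.
\end{proof}

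The face $Q_S=\{t\in Q\mid S(t)\supset S\}$ of the cube has dimension $|\beta|-|S|$. Let $Q^K$ be the union of the faces $Q_S$ with $S\notin K$.

\begin{theorem}[Cell-attachment]\label{thm:cells}
Let $M_a^b$ be compact and satisfy MFCQ. Let $\bar x$ be its only W-stationary point, and $a<f(\bar x)<b$. Suppose that for each $S\in K$ condition (SO) holds with some subspace $T_S\subset C_S$.
\begin{itemize}
\item[(a)] Up to homotopy equivalence, $M^b$ is obtained from $M^a$ by successively attaching one cell of dimension $QI_S+|\beta|-|S|$ for each $S\in K$.
\item[(b)] Let $T_S$ be independent of $S$, so that all $QI_S$ equal one number $q$. Then, $M^b$ is homotopy-equivalent to $M^a$ with $Q\times\Ball^q$ attached along
\begin{equation}\label{eq:base}
 \left(Q\times\partial\Ball^q\right)\cup\left(Q^K\times\Ball^q\right).
\end{equation}
With $w=q+|\beta|$ it holds $\Ho_i(M^b,M^a)\cong\widetilde\Ho^{\,w-1-i}(K)$ for all $i\ge0$.
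\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}(b) and (T3), we may attach, instead of the cone, any contractible complex along a subcomplex which is homotopy-equivalent to $\LL(\bar x)$.

(a) Put $B_S=C_S\cap B(0,1)$ and $Y_S=\{d\in B_S\mid\theta_S(d)\le-\eps\}$. For $S\notin K$ we have $Y_S=B_S$. For $S\in K$ the set $\DD_S$ deforms radially onto $\DD_S\cap B_S$. If $\eps>0$ is small, the latter deforms onto $Y_S$ by (T4). By Lemma \ref{lem:glue}, the compact semialgebraic set $\widehat Y$ is homotopy-equivalent to $\LL(\bar x)$. The set $\widehat B\supset\widehat Y$ deforms onto $Q\times\{0\}$ and is, thus, contractible.

We pass from $\widehat Y$ to $\widehat B$ by adding the convex sets $Q_S\times B_S$, $S\in K$, in the order of decreasing $|S|$. All sets involved are subcomplexes of one triangulation. The set $Q_S\times B_S$ meets the union of the previous ones in
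\[
 (Q_S\times Y_S)\cup(\partial Q_S\times B_S),
\]
where $\partial Q_S$ is the relative boundary. Since $Q_S$ and $B_S$ are contractible, (T3) shows that this intersection is homotopy-equivalent to the join of $\partial Q_S$ and $Y_S$. By Lemma \ref{lem:sphere}, the join is homotopy-equivalent to the sphere of dimension $QI_S+|\beta|-|S|-1$. Hence, each step amounts to attaching one cell of the asserted dimension.

(b) Let $S\in K$ and $\nu_0\in\Lambda_S\subset\Lambda_\emptyset$. Apply Lemma \ref{lem:sphere} with this $\nu_0$ and the same $T^-$ to the branches $\emptyset$ and $S$. It follows first that $\DD^0_\emptyset\subset\DD_S^0$, and then that $\DD_\emptyset\subset\DD_S$, is a weak equivalence. Choose a homotopy equivalence $\partial\Ball^q\to\DD_\emptyset$ and extend it to a map $\phi$ from $\Ball^q$ to the convex set $C_\emptyset$. Put $Z_S=\partial\Ball^q$ for $S\in K$, and $Z_S=\Ball^q$ otherwise. Then, $\phi:Z_S\to\DD_S$ is a weak equivalence for every branch. By Lemma \ref{lem:glue}, $\LL(\bar x)$ is homotopy-equivalent to $\widehat Z$, which is the set (\ref{eq:base}). This proves the first assertion and gives $\Ho_i(M^b,M^a)\cong \Ho_{i-q}(Q,Q^K)$.

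The cellular chain complex of $(Q,Q^K)$ has the generators $Q_S$, $S\in K$, in degrees $|\beta|-|S|$. Number $\beta$ as $1,\ldots,|\beta|$. Let $m$ not occur in $S$, and let $n_m$ indices below $m$ occur in $S$. Then, $Q_{S\cup\{(j,m)\}}$, $j=1,2$, enters the boundary of $Q_S$ with the sign $(-1)^{j+m-1}(-1)^{n_m}$. Multiply each generator $Q_S$ by $\prod_{(j,m)\in S}(-1)^{j+m-1}$. The boundary operator then becomes the coboundary operator of the augmented cochain complex of $K$. Thus, $\Ho_{i-q}(Q,Q^K)\cong\widetilde\Ho^{\,|\beta|-1-(i-q)}(K)$.
\end{proof}

\begin{corollary}[Vanishing multipliers under LICQ]\label{cor:licq}
In Theorem \ref{thm:cells}(b) let LICQ hold at $\bar x$. If exactly one of $\sigma_{1,m},\sigma_{2,m}$ vanishes for some $m\in\beta$, then $M^b$ is homotopy-equivalent to $M^a$. Otherwise, a single cell is attached, and its dimension is
\[
 q+\left|\{m\in\beta\mid\sigma_{1,m}\cdot\sigma_{2,m}\ne0\}\right|.
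\]
\end{corollary}

\begin{proof}
The multiplier is unique. So, $(Q,Q^K)$ is the product of pairs $([-1,1],N_m)$, where $N_m\subset\{-1,1\}$ contains one end point for each nonzero multiplier $\sigma_{1,m},\sigma_{2,m}$. If some $N_m$ is a single point, then $Q\times\Ball^q$ deforms onto (\ref{eq:base}). Otherwise, the factors with $N_m=\emptyset$ can be contracted, and a cell with its boundary remains.
\end{proof}

\begin{remark}[Special cases]
At a nondegenerate point we have $K=\{\emptyset\}$, and (SO) holds with $T_\emptyset=T_0$. Corollary \ref{cor:licq} then reduces to the cell-attachment theorem of \cite{shikhman}. If only ND1 and ND2 hold, then the cones $C_S$, $S\in K$, are subspaces. Both WND2 and (SO) with $T_S=C_S$ mean that $H(\nu)$ is nonsingular on each of them. Hence, Theorem \ref{thm:cells}(a) applies to all weakly nondegenerate points with ND1 and ND2, in particular, to all those without active inequality constraints.
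\end{remark}

Without LICQ there is no restriction on the multiplier complex.

\begin{theorem}[Every complex occurs]\label{thm:universal}
Let $\beta=\{1,\ldots,k\}$, and let $K\ni\emptyset$ be any simplicial complex of branches. There is an MPSC with linear constraint functions and a strictly convex quadratic objective, for which the origin has the multiplier complex $K$ and satisfies the assumptions of Theorem \ref{thm:cells}(b) with $q=0$ and some $a<0<b$. Consequently,
\[
 \Ho_i(M^b,M^a)\cong\widetilde\Ho^{\,k-1-i}(K).
\]
\end{theorem}

\begin{proof}
In the variables $y_0$ and $y_{i,m}$ consider
\begin{equation}\label{eq:universal}
 \min\ y_0+\|y\|^2\quad\mbox{s.t.}\quad y_0\ge\sum_{(i,m)\notin S}y_{i,m},\ S\in K,\qquad y_{1,m}\cdot y_{2,m}=0,\ m\in\beta.
\end{equation}
The lower level sets are compact, and the direction of $y_0$ shows that MFCQ holds everywhere. The multipliers of the origin are given by
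\[
 \mu\ge0,\qquad\sum_{S\in K}\mu_S=1,\qquad\sigma_{i,m}=\sum_{S\in K:\ (i,m)\notin S}\mu_S.
\]
Thus, $\sigma$ vanishes on a branch $S'$ if and only if $S'\subset S$ for all $S$ with $\mu_S>0$. This can be achieved exactly for $S'\in K$. The Hessian is positive definite, so that (SO) holds with $T_S=\{0\}$. By convexity, each W-stationary point is the unique minimizer on one of the sets $M\cap V_S$, all of which contain the origin. Hence, there are finitely many W-stationary points, and all but the origin have negative values. Take $a<0$ above these values and any $b>0$.
\end{proof}

Every simplicial complex on $k$ vertices is a complex of branches: use the vertices $(1,m)$ only. A triangulated projective plane, for instance, produces $2$-torsion at a single W-stationary point.

\begin{example}[Multiple mountain pass]
Take $K=\{S\mid |S|<k\}$ in (\ref{eq:universal}), and add the convex constraint $y_0+\|y\|^2\le1$. Then, $M$ is compact and connected. MFCQ still holds: use the direction towards a point with small $y_0>0$ and all $y_{i,m}=0$. The origin is the minimizer on every branch in $K$. On each of the $2^k$ maximal branches the minimizer has a negative value. It lies on no smaller branch and is, thus, a local minimizer of the MPSC. So, there are $2^k$ local minimizers and just one further W-stationary point. The set $Q^K$ consists of the vertices of the cube, hence, $n(0)=2^k$. We see that (\ref{eq:pass}) holds with equality, and that for $k\ge2$ the multiplicities cannot be omitted.
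\end{example}

\section{Characterization of weak nondegeneracy}

It remains to clarify how restrictive WND2 is. For nonlinear programs, the equivalence of (i) and (ii) below follows from the formula for the graphical derivative of the normal cone mapping \cite{go} and from the criterion \cite[Theorem 4E.1]{dr}. Condition (iii) is in the spirit of the sufficiency of jets \cite{bl}. We give a direct proof for MPSC.

\begin{theorem}[Characterization of weak nondegeneracy]\label{thm:char}
For a W-stationary point $\bar x$ satisfying MFCQ the following are equivalent:
\begin{itemize}
\item[(i)] $\bar x$ is weakly nondegenerate.
\item[(ii)] There is $c>0$ such that $\|x-\bar x\|\le c\|p\|$ whenever $x$ is near $\bar x$ and is W-stationary for $f+\langle p,\cdot\rangle$.
\item[(iii)] $\bar x$ is an isolated W-stationary point for every objective $\widetilde f\in C^2$ with $D\widetilde f(\bar x)=Df(\bar x)$ and $D^2\widetilde f(\bar x)=D^2f(\bar x)$.
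\end{itemize}
\end{theorem}

\begin{proof}
W-stationarity of $x$ involves only the derivative of the objective at $x$. Therefore, all three conditions are invariant under local $C^2$-diffeomorphisms, and we use standard coordinates.

(i) $\Rightarrow$ (ii). If (ii) fails, then Lemma \ref{lem:limit} applies with $p=0$ and yields a solution of (\ref{eq:wnd}).

(ii) $\Rightarrow$ (iii). If $x$ is W-stationary for $\widetilde f$, then (ii) applies with $p^T=D(\widetilde f-f)(x)=o(\|x\|)$. Near the origin this forces $x=0$.

(iii) $\Rightarrow$ (i). Let $S,\nu,d$ satisfy (\ref{eq:wnd}) with $\|d\|=1$. Put $H=H(\nu)$ and fix $\kappa>\|H\|$. For small $s>0$ let $x^s$ minimize
\[
 \varphi_s(x)=f(x)+\tfrac\kappa2\|x-sd\|^2\quad\mbox{on}\quad M\cap V_S\cap B(sd,s/2).
\]
Recall that $\theta_S(d)=d^THd=0$. For every $\eps>0$, Lemma \ref{lem:arcs} provides $z$ such that, for small $s$, the point $sd+s^2z$ lies in this set and $f(sd+s^2z)\le\eps s^2$. Hence, $x^s$ exists, and $\limsup_{s\to0}\varphi_s(x^s)/s^2\le0$. It follows that every accumulation point $e$ of $x^s/s$ lies in $C_S$. From $f(x^s)\ge L(x^s,\nu)=\frac12(x^s)^THx^s+o(s^2)$ we get
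\[
\begin{array}{rcl}
 0&\ge&e^THe+\kappa\|e-d\|^2\\[2pt]
 &=&2e^THd+(e-d)^TH(e-d)+\kappa\|e-d\|^2\ \ge\ (\kappa-\|H\|)\|e-d\|^2.
\end{array}
\]
Thus, $x^s=sd+o(s)$ lies in the interior of the ball. Every $v\in A(x^s)$ belongs to $V_S$ and is a feasible direction, so that $D\varphi_s(x^s)v\ge0$. By (G), $x^s$ is W-stationary for $f+\langle p^s,\cdot\rangle$, where $p^s=\kappa(x^s-sd)=o(s)$.

Let $\chi$ be smooth, equal to one near $0$, and supported in $B(0,1/4)$. Summing over $s=4^{-l}$ with large $l$, we put
\[
 \widetilde f(x)=f(x)+\sum_s\chi\left(\frac{x-x^s}{s}\right)\langle p^s,x-x^s\rangle.
\]
The terms are supported in the disjoint annuli $s/2\le\|x\|\le3s/2$. Their derivatives of order $i=0,1,2$ are $o(s^{2-i})$. Hence, $\widetilde f$ is of class $C^2$ and has the same first and second derivatives at $0$ as $f$. All points $x^s$ in the sum are W-stationary for $\widetilde f$, which contradicts (iii).
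\end{proof}

Recall that a strongly stable W-stationary point remains unique in a fixed neighborhood under all sufficiently small $C^2$-perturbations of the data \cite{kojima,shikhman}.

\begin{corollary}
Every strongly stable W-stationary point which satisfies MFCQ is weakly nondegenerate, and Theorem \ref{thm:main}(b) applies to it.
\end{corollary}

\begin{proof}
Let $\widetilde f$ be as in (iii), normalized by $\widetilde f(\bar x)=f(\bar x)$. With $\chi$ as above, the function $\chi((x-\bar x)/s)\cdot(\widetilde f-f)(x)$ tends to zero in the $C^2$-norm as $s\to0$. Adding it to $f$ gives $\widetilde f$ near $\bar x$. By strong stability, $\bar x$ is isolated for $\widetilde f$.
\end{proof}

The converse is false. The three degenerate points of Example \ref{ex:cross} are weakly nondegenerate, but they are shown in \cite{shikhman} to bifurcate under perturbations.

\end{document}
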